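\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of Exponential Tail Bounds for Sample Average
Approximations in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Milz's mean square error and
exponential tail bounds for sample average approximations (SAAs) of
strongly convex stochastic programs in Hilbert spaces. A biased random
sign turns each gradient error into a real random variable, and the
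estimate $1+s\le\eu^s$ yields a differential inequality for its moment
generating function. These two steps replace the Pinelis--Sakhanenko
inequality and the case analysis used in the original proof. They also
improve the constant in the exponent from $1/3$ to $1/2$, which is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We simplify the proof of a theorem of Milz \cite[Thm.~3]{Milz} on the
accuracy of sample average approximation (SAA) solutions. The theorem
concerns the stochastic program
\begin{equation}
\label{eq:true}
\min_{u\in U}\,\{\,f(u)=F(u)+\Psi(u)\,\},
\qquad F(u)=\E[J(u,\xi)],
\end{equation}
and its approximation
\begin{equation}
\label{eq:saa}
\min_{u\in U}\,\{\,f_N(u)=F_N(u)+\Psi(u)\,\},
\qquad F_N(u)=\frac1N\sum_{i=1}^N J(u,\xi^i).
\end{equation}
Here $U$ is a Hilbert space, $\Psi$ is convex, every realization
$J(\cdot,\xi)$ is $\alpha$-strongly convex, and $\xi^1,\xi^2,\ldots$ are
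independent copies of the random element $\xi$.

Write $u^*$ and $u_N^*$ for the solutions to \eqref{eq:true} and
\eqref{eq:saa}, and $Z=\nabla_uJ(u^*,\xi)-\nabla F(u^*)$ for the gradient
error. The theorem has two assertions. First,
$\E[\norm{Z}^2]\le\sigma^2$ implies
$\E[\norm{u^*-u_N^*}^2]\le\sigma^2/(\alpha^2N)$. Second, the condition
\begin{equation}
\label{eq:light}
\E[\exp(\norm{Z}^2/\tau^2)]\le\eu
\end{equation}
implies that
\begin{equation}
\label{eq:introtail}
\Prob(\norm{u^*-u_N^*}\ge\varepsilon)
\le 2\exp(-cN\alpha^2\varepsilon^2/\tau^2)
\quad\text{for all}\quad\varepsilon>0
\end{equation}
with $c=1/3$. We prove both assertions, the second with the optimal
constant $c=1/2$.

As in \cite{Milz}, strong convexity shows that
$\alpha\norm{u^*-u_N^*}\le\norm{S_N}/N$, where $S_N$ is a sum of $N$
independent copies of $Z$. The difficulty is to bound the tail of
$\norm{S_N}$ independently of the dimension, and this is the part we
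replace. The argument in \cite[Sect.~3]{Milz} has three ingredients.
The first is the inequality
\begin{equation}
\label{eq:ps}
\E[\cosh(\lambda\norm{S_N})]
\le\big(\E[\eu^{\lambda\norm{Z}}-\lambda\norm{Z}]\big)^N,
\qquad\lambda\ge0,
\end{equation}
quoted from Pinelis and Sakhanenko \cite[Thm.~3]{PS}. Its usual proof
estimates the second derivative of $t\mapsto\cosh(\lambda\norm{x+tz})$ and
then a Taylor remainder; cf.\ \cite[Thm.~3.2]{Pinelis}. The second is the
numerical inequality $\eu^s\le s+\exp(9s^2/16)$, quoted from
\cite[p.~449]{SDR}, which controls the right-hand side of \eqref{eq:ps}
for $\lambda\le4/(3\tau)$. The third is a separate estimate for larger
$\lambda$.

We need none of these. We replace $Z$ by a real random variable
$X=\pm\norm{Z}$, with the sign biased so that
\[
\norm{x+Z}^2=\E[(\norm{x}+X)^2\mid Z].
\]
Jensen's inequality then leaves a problem on the real line. There, for
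$\tau=1$, the estimate $1+s\le\eu^s$ shows that $m(t)=\E[\eu^{tX}]$
satisfies $m''\le(tm)'$, and so $m(t)\le\eu^{t^2/2}$ for all $t$ at once.

Several of the ideas involved are known. The test function
$\cosh(\lambda\norm{\cdot})$ and the induction over the summands come from
\cite{PS,Pinelis}. Pinelis \cite[Thm.~3.5]{Pinelis} obtains the constant
$1/2$ under the stronger condition $\norm{Z}\le\tau$. Kallenberg and
Sztencel \cite{KS} reduce vector-valued martingales to planar ones without
changing the norms of the increments. The closest precedent for our
reduction to the line is due to Ju\v{s}kevi\v{c}ius and \v{S}ileikis
\cite[Lem.~6]{JS}, who compare a bounded random vector with a symmetric
sign times the bound. For a fixed value of $Z$, our use of Jensen's
inequality is the chord inequality in their proof. We apply it at the
random radius $\norm{Z}$, which preserves \eqref{eq:light} and makes
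boundedness unnecessary.

The scalar bound $m(t)\le\eu^{t^2/2}$ follows from a stronger theorem of
Leskel\"a and Zhukov \cite[Thm.~1.1]{LZ}. Their proof uses extreme points
of moment sets, Lagrange multipliers, and an analysis of two-point
distributions. We prove the bound directly. Integrating a differential
inequality for a moment generating function is a classical device, found
in Herbst's argument \cite{BLM} and in Chatterjee's use of Stein's method
\cite{Chatterjee}. We are not aware of an earlier source for this direct
proof, or for the constant $1/2$ in Hilbert spaces under \eqref{eq:light}
alone.

Section~\ref{sec:notation} fixes conventions. The tail bound for random
sums is proved in Sect.~\ref{sec:sums} and transferred to SAA solutions in
Sect.~\ref{sec:saa}. Section~\ref{sec:optimal} shows that $c=1/2$ cannot
be increased, and Sect.~\ref{sec:discussion} explains where the gain comes
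from. None of the cited results is used in our proofs.

\section{Notation and Preliminaries}
\label{sec:notation}

Hilbert spaces are real, carry their Borel $\sigma$-fields, and have inner
product $(\cdot,\cdot)$ and norm $\norm{\cdot}$. Means of random vectors
are Bochner integrals. The samples $\xi^i$ are defined on a probability
space $(\Omega,\mathcal F,P)$ and take values in a complete, separable
metric space $\Xi$. A solution is a minimizer with finite objective value.
Following \cite{Milz}, we take the existence of $u^*$ and $u_N^*$ as given.

Let $\alpha>0$. We call $h:U\to\R\cup\{\infty\}$ $\alpha$-strongly convex
when $h-(\alpha/2)\norm{\cdot}^2$ is convex. For $h(v)<\infty$ and
$t\in(0,1)$, the convexity inequality rearranges to
\[
h(u)-h(v)\ge\frac{h(v+t(u-v))-h(v)}{t}+\frac\alpha2(1-t)\norm{u-v}^2.
\]
Letting $t\downarrow0$ gives the familiar estimate
\begin{equation}
\label{eq:sc}
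h(u)-h(v)\ge(g,u-v)+(\alpha/2)\norm{u-v}^2
\quad\text{for all}\quad u\in U.
\end{equation}
It holds with $g=\nabla h(v)$ if $h$ is G\^ateaux differentiable at $v$,
and with $g=0$ if $v$ minimizes $h$.

\section{A Tail Bound for Hilbert Space-Valued Random Sums}
\label{sec:sums}

The following theorem sharpens \cite[Thm.~1]{Milz}.

\begin{theorem}
\label{thm:sums}
Let $\tau>0$, and let $Z_1,\ldots,Z_N$ be independent random vectors in a
separable Hilbert space $H$ with $\E[Z_i]=0$ and
$\E[\exp(\norm{Z_i}^2/\tau^2)]\le\eu$. Then
\[
\Prob(\norm{Z_1+\cdots+Z_N}\ge N\varepsilon)
\le2\exp\big(-N\varepsilon^2/(2\tau^2)\big)
\quad\text{for all}\quad\varepsilon\ge0.
\]
\end{theorem}

We treat one real random variable, then one random vector, and finally
the sum.

\begin{lemma}
\label{lem:scalar}
If $X$ is a real random variable with $\E[X]=0$ and
$\E[\eu^{X^2}]\le\eu$, then $\E[\eu^{tX}]\le\eu^{t^2/2}$ for all $t\in\R$.
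\end{lemma}

\begin{proof}
Since $tX\le X^2+t^2/4$, the function $m(t)=\E[\eu^{tX}]$ is finite on
$\R$ and may therefore be differentiated under the expectation. Moreover,
$m(t)\ge\E[1+tX]=1$. Take $s=X^2-tX-1$ in $1+s\le\eu^s$ and multiply by
$\eu^{tX}$:
\[
(X^2-tX)\,\eu^{tX}\le\eu^{X^2-1}.
\]
Taking expectations gives
\[
m''(t)-tm'(t)\le1\le m(t).
\]
Hence $m'(t)-tm(t)$ is nonincreasing. It vanishes at $t=0$, so
$(\ln m)'(t)\le t$ and $\ln m(t)\le t^2/2$ for $t\ge0$. For $t<0$, apply
this to $-X$.
\end{proof}

\begin{lemma}
\label{lem:vector}
If $Z$ is a random vector in $H$ with $\E[Z]=0$ and
$\E[\eu^{\norm{Z}^2}]\le\eu$, then for all $x\in H$ and $\lambda\in\R$,
\[
\E[\cosh(\lambda\norm{x+Z})]\le\eu^{\lambda^2/2}\cosh(\lambda\norm{x}).
\]
\end{lemma}

\begin{proof}
Write $x=aw$ with $a=\norm{x}$ and $\norm{w}\le1$. On an enlarged
probability space, let $X$ take, given $Z$, the values
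\[
\pm\norm{Z}\quad\text{with probabilities}\quad
\frac12\Big(1\pm\frac{(w,Z)}{\norm{Z}}\Big),
\]
and let $X=0$ if $Z=0$. Then $X^2=\norm{Z}^2$ and $\E[X\mid Z]=(w,Z)$.
Thus $X$ satisfies the hypotheses of Lemma~\ref{lem:scalar}, and
\[
\norm{x+Z}^2=a^2+2a(w,Z)+\norm{Z}^2=\E[(a+X)^2\mid Z].
\]
The function
$s\mapsto\cosh(\lambda\sqrt s)=\sum_{k\ge0}\lambda^{2k}s^k/(2k)!$ is
convex on $[0,\infty)$. Jensen's inequality and Lemma~\ref{lem:scalar}
now give
\begin{align*}
\E[\cosh(\lambda\norm{x+Z})]
&\le\E[\cosh(\lambda(a+X))]\\
&=\tfrac12\eu^{\lambda a}\,\E[\eu^{\lambda X}]
 +\tfrac12\eu^{-\lambda a}\,\E[\eu^{-\lambda X}]
\le\eu^{\lambda^2/2}\cosh(\lambda a).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
After dividing $Z_i$ and $\varepsilon$ by $\tau$, we may assume $\tau=1$.
Put $S_0=0$ and $S_n=Z_1+\cdots+Z_n$. By independence, we can condition on
$S_{n-1}$ and use Lemma~\ref{lem:vector} with $x=S_{n-1}$ and
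$\lambda=\varepsilon$:
\[
\E[\cosh(\varepsilon\norm{S_n})]
\le\eu^{\varepsilon^2/2}\,\E[\cosh(\varepsilon\norm{S_{n-1}})].
\]
Therefore $\E[\cosh(\varepsilon\norm{S_N})]\le\eu^{N\varepsilon^2/2}$,
and Markov's inequality yields
\[
\Prob(\norm{S_N}\ge N\varepsilon)
\le\frac{\eu^{N\varepsilon^2/2}}{\cosh(N\varepsilon^2)}
\le2\eu^{-N\varepsilon^2/2}.\qedhere
\]
\end{proof}

\section{Error Bounds for SAA Solutions}
\label{sec:saa}

The passage from random sums to SAA solutions follows the plan of
\cite[Sect.~4]{Milz}. The three lemmas below correspond to Lemmas~2, 3,
and~6 there. We derive each of them from \eqref{eq:sc}.

\subsection{Assumptions and Measurability}

\begin{assumption}
\label{ass:problem}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep,leftmargin=*]
\item $U$ is a separable Hilbert space.
\item $\Psi:U\to\R\cup\{\infty\}$ is proper, convex, and lower
semicontinuous.
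\item $J:U\times\Xi\to\R$ is continuous in its first argument and
measurable in its second. There is an $\alpha>0$ such that every
$J(\cdot,\xi)$ is $\alpha$-strongly convex.
\item Every $J(\cdot,\xi)$ is G\^ateaux differentiable at $u^*$, and
$G(\xi)=\nabla_uJ(u^*,\xi)$ is measurable in $\xi$.
\item $F$ maps $U$ into $\R\cup\{\infty\}$ and is G\^ateaux
differentiable at $u^*$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption~1]{Milz}, except that (d) asks for
differentiability only at $u^*$ rather than on a neighborhood of
$\dom\Psi=\{u\in U:\Psi(u)<\infty\}$.

\begin{lemma}
\label{lem:measurable}
Under Assumption~\ref{ass:problem}, the solution $u_N^*$ to
\eqref{eq:saa} is unique, and $u_N^*:\Omega\to U$ is measurable.
\end{lemma}

\begin{proof}
By \eqref{eq:sc} with $g=0$,
\begin{equation}
\label{eq:growth}
f_N(u)-f_N(u_N^*)\ge(\alpha/2)\norm{u-u_N^*}^2
\quad\text{for all}\quad u\in U,
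\end{equation}
which gives uniqueness. As $U\times\R$ is separable, there are points
$v_k\in\dom\Psi$ such that the pairs $(v_k,\Psi(v_k))$ are dense in the
graph of $\Psi$ over $\dom\Psi$. The continuity of $F_N$ gives
$f_N(u_N^*)=\inf_kf_N(v_k)$, so the optimal value is measurable. Let $w_j$
be the first $v_k$ with $f_N(v_k)<f_N(u_N^*)+1/j$. Each $w_j$ is
measurable, and $w_j\to u_N^*$ pointwise by \eqref{eq:growth}.
\end{proof}

The moment conditions are those of \cite[Assumption~2]{Milz}.

\begin{assumption}
\label{ass:moments}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep,leftmargin=*]
\item $\E[\norm{G(\xi)-\nabla F(u^*)}^2]\le\sigma^2$ with a constant
$\sigma>0$.
\item $\E[\exp(\norm{G(\xi)-\nabla F(u^*)}^2/\tau^2)]\le\eu$ with a
constant $\tau>0$.
\end{enumerate}
\end{assumption}

\subsection{Mean Square Error and Exponential Tail Bounds}

The next theorem contains \cite[Thm.~3]{Milz}, in which $3\tau^2$ stands
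in place of $2\tau^2$.

\begin{theorem}
\label{thm:main}
Suppose that $u^*$ solves \eqref{eq:true} and $u_N^*$ solves
\eqref{eq:saa}. Under Assumptions~\ref{ass:problem}
and~\ref{ass:moments}\,\textup{(a)},
\begin{equation}
\label{eq:mse}
\E[\norm{u^*-u_N^*}^2]\le\frac{\sigma^2}{\alpha^2N}.
\end{equation}
If Assumption~\ref{ass:moments}\,\textup{(b)} holds as well, then
\begin{equation}
\label{eq:tail}
\Prob(\norm{u^*-u_N^*}\ge\varepsilon)
\le2\exp\Big(-\frac{N\alpha^2\varepsilon^2}{2\tau^2}\Big)
\quad\text{for all}\quad\varepsilon>0.
\end{equation}
\end{theorem}

We first check that the gradient errors are centered and that their
average controls $u^*-u_N^*$.

\begin{lemma}
\label{lem:mean}
Assumptions~\ref{ass:problem} and~\ref{ass:moments}\,\textup{(a)} imply
$\E[G(\xi)]=\nabla F(u^*)$.
\end{lemma}

\begin{proof}
Let $v\in U$ and $t>0$. By \eqref{eq:sc},
$J(u^*+tv,\xi)-J(u^*,\xi)\ge t(G(\xi),v)$. Both $J(u^*,\xi)$ and $G(\xi)$
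are integrable. Take expectations, divide by $t$, and let $t\downarrow0$
to get $(\nabla F(u^*)-\E[G(\xi)],v)\ge0$. Since $v$ is arbitrary, the
claim follows.
\end{proof}

\begin{lemma}
\label{lem:error}
Under Assumption~\ref{ass:problem}, every realization of the sample
satisfies
\[
\alpha\norm{u^*-u_N^*}\le\norm{\nabla F_N(u^*)-\nabla F(u^*)}.
\]
\end{lemma}

\begin{proof}
Put $d=u_N^*-u^*$. Since $u^*$ minimizes $f$ and $\Psi$ is convex,
\[
0\le F(u^*+td)-F(u^*)+t\big(\Psi(u_N^*)-\Psi(u^*)\big)
\quad\text{for}\quad t\in(0,1).
\]
Dividing by $t$ and letting $t\downarrow0$ gives the first inequality
below. The other two are instances of \eqref{eq:sc} and \eqref{eq:growth}:
\begin{align*}
\Psi(u_N^*)-\Psi(u^*)&\ge-(\nabla F(u^*),d),\\
F_N(u_N^*)-F_N(u^*)&\ge(\nabla F_N(u^*),d)+(\alpha/2)\norm{d}^2,\\
f_N(u^*)-f_N(u_N^*)&\ge(\alpha/2)\norm{d}^2.
\end{align*}
The left-hand sides are finite and sum to zero. Hence
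$\alpha\norm{d}^2\le(\nabla F(u^*)-\nabla F_N(u^*),d)$, and the
Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error $\norm{u^*-u_N^*}$ is a random variable by
Lemma~\ref{lem:measurable}. The vectors $Z_i=G(\xi^i)-\nabla F(u^*)$ are
independent, and they are centered by Lemma~\ref{lem:mean}. With
$S_N=Z_1+\cdots+Z_N$, Lemma~\ref{lem:error} reads
\[
N\alpha\norm{u^*-u_N^*}\le\norm{S_N}.
\]
Since $\E[(Z_i,Z_j)]=0$ for $i\ne j$, we have
$\E[\norm{S_N}^2]\le N\sigma^2$, which proves \eqref{eq:mse}.
Theorem~\ref{thm:sums}, with $\alpha\varepsilon$ in place of
$\varepsilon$, proves \eqref{eq:tail}.
\end{proof}

\section{Optimality of the Exponent}
\label{sec:optimal}

The Gaussian example in \cite[Sect.~5]{Milz} determines the best constant
$c$ in \eqref{eq:introtail} up to a factor of about $4.7$. An example with
random signs shows that this constant is $1/2$. Take $U=\R$, $\Psi=0$, and
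\[
J(u,\xi)=(\alpha/2)u^2-\tau\xi u,
\]
with $\xi$ uniform on $\{-1,1\}$. Then $u^*=0$ and
$|G(\xi)-\nabla F(u^*)|=\tau$, so Assumptions~\ref{ass:problem}
and~\ref{ass:moments} hold with $\sigma=\tau$. The SAA solution is
$u_N^*=\tau(\xi^1+\cdots+\xi^N)/(\alpha N)$, and \eqref{eq:mse} is an
equality.

Suppose that
$\Prob(|u_N^*|\ge\varepsilon)\le C\exp(-cN\alpha^2\varepsilon^2/\tau^2)$
for some $C,c>0$ and all $N$ and $\varepsilon$. Fix $s>0$, choose
$\varepsilon=s\tau/(\alpha\sqrt N)$, and let $N\to\infty$. The central
limit theorem gives
\[
C\eu^{-cs^2}\ge\frac{2}{\sqrt{2\pi}}\int_s^\infty\eu^{-r^2/2}\,\mathrm dr
\ge\frac{2}{\sqrt{2\pi}}\,\eu^{-(s+1)^2/2}.
\]
Letting $s\to\infty$ forces $c\le1/2$, whatever the prefactor $C$.

\section{Discussion}
\label{sec:discussion}

The shorter proof and the better constant have the same cause. The
right-hand side of \eqref{eq:ps} depends only on the law of $\norm{Z}$,
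so the odd powers in its expansion cannot cancel. Already for
$\norm{Z}=1$, each factor equals $1+\lambda^2/2+\lambda^3/6+\cdots$, which
exceeds $\eu^{\lambda^2/2}$ for small $\lambda>0$. The constant $9/16$ in
the earlier proof serves to absorb these terms. The variable
$X=\pm\norm{Z}$ instead inherits both the zero mean and the moment
condition of $Z$, and Lemma~\ref{lem:scalar} uses the two together.

For $\delta\in(0,1)$, the bound \eqref{eq:tail} guarantees
$\norm{u^*-u_N^*}<\varepsilon$ with probability at least $1-\delta$ once
\[
N\ge\frac{2\tau^2}{\alpha^2\varepsilon^2}\ln(2/\delta).
\]
This is two thirds of the sample size required in \cite{Milz}. Since no
hypothesis has been added, it applies in particular to the
linear-quadratic control problems for which the assumptions are verified
in \cite[Sect.~6]{Milz}.

\end{document}
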